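# On the Order and Robustness of Smooth Laws for Adaptive Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regressor is persistently exciting only on an unknown subspace, adaptive load balancing seeks the cheapest parameter that achieves error regulation. Known exponentially stable designs estimate the subspace, using on the order of $q^2$ states for $q$ parameters. This paper determines what those states buy. We treat the static error model, smooth strongly convex costs with bounded Hessian, and regressors with known excitation constants. Adaptive laws are arbitrary $C^2$ differential equations, possibly time-varying, that converge uniformly over these regressors. No such law with fewer than $q(q+3)/6$ states is uniformly exponentially stable, and under noise and drift of size $\delta$ its worst-case asymptotic error is at least of order $\delta\log(1/\delta)$. Three times as many states suffice for exponential stability and error $O(\delta)$. Conversely, we construct a time-varying law with $2q$ states and no subspace estimator that converges globally and attains the lower bound up to a factor $(\log\log(1/\delta))^2$.

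## I. Introduction

An adaptive law receives a regressor $w(t)\in\mathbb R^q$ and a signal $d=w^\top\psi$, with $\psi$ unknown, and produces an estimate $\hat\psi$ meant to drive $e:=w^\top\hat\psi-d$ to zero. Mejia Uzeda and Broucke [1] showed that the persistent excitation (PE) of a regular regressor lies in a unique subspace $\mathcal W$, its *PE subspace*. Under their Assumption 1 the rest of the regressor vanishes. Up to scaling and a vanishing term, one is left with the following class, where $\Pi_{\mathcal W}$ is the orthogonal projection on $\mathcal W$.

**Definition 1.** Fix $T>0$ and $0<\beta<1/q$. A measurable $w$ is *admissible with PE subspace* $\mathcal W$ if for all $t\ge0$ we have $w(t)\in\mathcal W$, $|w(t)|\le1$, and
$$\frac1T\int_t^{t+T}w(s)w^\top(s)\,ds\succeq\beta\,\Pi_{\mathcal W}.$$
Its *degree of PE* is $\dim\mathcal W$. ▷

Every parameter in $\psi+\mathcal W^\perp$ gives zero error. *Adaptive load balancing* (ALB), posed in [1], asks that $\hat\psi$ converge to the minimizer of a cost $J$ on this set. Prior knowledge retention is the case $J(\theta)=|\theta-\psi_\circ|^2$. The $\mu$-modification [3], which obtains robustness by forgetting along $\mathcal W^\perp$, is the case $\psi_\circ=0$.

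The classical laws with $q$ states do not solve ALB. Constant leakage biases the error [4], and implicit regularization [5] depends on the initial condition. For quadratic costs, ALB was solved in [2], with exponential stability and robustness, by estimating $\mathcal W$ from a filtered $q\times q$ matrix. Related designs [6], [7] also propagate such a matrix. Yet the desired output is a single vector. This raises a question in the spirit of the internal model principle [8]: must a robust law contain a model of the PE subspace?

Quadratic memory bounds are known for streaming regression [9]–[11]. They count the bits needed to reach a given accuracy from few random samples. They do not obstruct exponential stability, which the gradient law already has under full PE. The obstruction found here concerns real-valued states and arises because $\mathcal W$ is unknown.

The paper proceeds as follows. Section II defines the problem, for strongly convex costs with bounded Hessian and $C^2$ laws that work uniformly over admissible regressors. It also records that $q(q+3)/2$ states give exponential stability and a linear gain from perturbations to error. Section III proves an internal model principle: either property requires at least $q(q+3)/6$ states. Section IV shows that a time-varying law with only $2q$ states nevertheless solves ALB robustly, with nearly the best gain available below that threshold.

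## II. Order and Gain of Adaptive Laws

Let $q\ge3$. The cost $J$ is smooth, with
$$I\preceq\nabla^2J\preceq\kappa I,\qquad \nabla J(0)=0.$$
Every smooth strongly convex cost with bounded Hessian has this form after scaling and translation. The minimizer $\theta=\theta(\mathcal W,\psi)$ of $J$ on $\psi+\mathcal W^\perp$ is the unique solution of
$$\Pi_{\mathcal W}(\theta-\psi)+\Pi_{\mathcal W^\perp}\nabla J(\theta)=0.\tag{1}$$
The Jacobian $\Pi_{\mathcal W}+\Pi_{\mathcal W^\perp}\nabla^2J$ is invertible, so $\theta$ is smooth in $(\Pi_{\mathcal W},\psi)$.

**Definition 2.** An *adaptive law of order* $n$ is a system
$$\dot\xi=f(t,\xi,w,d),\qquad\hat\psi=h(\xi),\qquad\xi\in\mathbb R^n,$$
where $h$ is $C^2$ and $f$ is measurable in $t$ and $C^2$ in $(\xi,w,d)$. We require $f$ and these derivatives to be bounded on bounded sets, uniformly in $t$. The law may depend on $\beta$, $T$ and $J$. ▷

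We test laws against noise and against slow drift of the parameter and the PE subspace.

**Definition 3.** A *run of size* $\delta\ge0$ is a solution of
$$\dot\xi=f\big(t,\xi,\;Rw_\circ+\nu_w,\;(Rw_\circ)^\top\psi+\nu_d\big)+\nu_\xi.$$
Here $w_\circ$ is admissible with PE subspace $\mathcal W$, the orthogonal matrix $R(t)$ and the vector $\psi(t)$ are $\delta$-Lipschitz, and $\nu_w,\nu_d,\nu_\xi$ are measurable and bounded by $\delta$. The *target* is $\theta(t):=\theta(R(t)\mathcal W,\psi(t))$. The run is *nominal* if $\delta=0$, and it is a *$B$-run* if $|\xi(0)|\le B$ and $|\psi(t)|\le B$ for all $t$. The *gain* is
$$\gamma_B(\delta):=\limsup_{t\to\infty}\ \sup\ |\hat\psi(t)-\theta(t)|,$$
with the supremum over all $B$-runs of size $\delta$. It is infinite if one of them escapes in finite time. ▷

**Definition 4.** A law *solves ALB* if, for each $B>0$, its nominal $B$-runs are uniformly bounded and $\gamma_B(0)=0$. It is *exponentially stable* if, for each $B$, there are $C,c>0$ such that along every nominal $B$-run the transition matrix of $\dot\zeta=\partial_\xi f\,\zeta$ satisfies $\|\Phi(t,s)\|\le Ce^{-c(t-s)}$ for $t\ge s$. ▷

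Our benchmark uses the thresholded matrix filter of [2], and we claim no novelty for it.

**Proposition 1.** There is an exponentially stable time-invariant law of order $q(q+3)/2$ that solves ALB with $\gamma_B(\delta)=O(\delta)$. ◇

*Proof.* Let $\dot\Sigma=-\Sigma+ww^\top$, with $\Sigma$ symmetric, and $\dot x=-x+wd$. Put $\beta':=\beta Te^{-T}$, and let $\phi$ be smooth with $\phi(s)=0$ for $s\le\beta'/2$ and $\phi(s)=1/s$ for $s\ge\beta'$. The orthogonal projections form a finite union of disjoint compact submanifolds, so $(\Pi_{\mathcal W},\psi)\mapsto\theta(\mathcal W,\psi)$ has a smooth extension $\Theta$. Set $h(\Sigma,x):=\Theta(\Sigma\phi(\Sigma),\phi(\Sigma)x)$.

For $t\ge T$, the matrix
$$\bar\Sigma:=R(t)\Big(\int_0^te^{s-t}w_\circ(s) w_\circ^\top(s)\,ds\Big)R^\top(t)$$
has image $R(t)\mathcal W$, and its non-zero eigenvalues are at least $\beta'$. Hence $h(\bar\Sigma,\bar\Sigma\psi(t))=\theta(t)$. The state is within $O(\delta+e^{-t})$ of this point, and $\partial_\xi f=-I$. □

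## III. An Internal Model of the PE Subspace

Fix $B>0$ and write $q=r+m$ with $r,m\ge1$. Throughout this section we consider a law of order $n$ that solves ALB, where Definitions 3 and 4 may be restricted to regressors of degree $r$. Thus the law is allowed to know the degree of PE.

The affine sets $\psi+\mathcal W^\perp$ form a manifold of dimension $r(m+1)$. We show that either some steady state resolves all but $m(m+1)/2$ of these directions, or the law fails to respond, to first order, to some motion of the PE subspace.

### A. Test Regressors

For $X=\begin{bmatrix}Y\\ \eta^\top\end{bmatrix}\in\mathbb R^{(m+1)\times r}$, define $\mathcal W_X:=\{(v,Yv):v\in\mathbb R^r\}$ and $\theta(X):=\theta(\mathcal W_X,(\eta,0))$. By (1), the vector $\theta(X)=(\theta_1,\theta_2)\in\mathbb R^r\times\mathbb R^m$ satisfies
$$\theta_1+Y^\top\theta_2=\eta,\qquad\nabla_2J(\theta)=Y\nabla_1J(\theta).\tag{2}$$
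We feed the law $(w,d)=(v,Xv)$, so that $w\in\mathcal W_X$ and $d=w^\top\theta(X)$.

Let $\tau:=T/r$ and $\sqrt{r\beta}<\rho<1$. For $j\ge0$, let $V_j\subset\mathbb R^r$ be the open ball of radius $\epsilon_0$ about $\rho$ times the basis vector of index $1+(j\bmod r)$. A *stream* is a signal $v$ that takes a constant value in $V_j$ on each interval $[j\tau,(j+1)\tau)$. Let $\mathcal X:=\{X:\|X\|<\epsilon_0,\ \eta\ne0\}$.

By Gram–Schmidt there is a smooth orthogonal $R(X)$ with $R(0)=I$ and $R(X)(\mathbb R^r\times\{0\})=\mathcal W_X$. The stream of centres has averaged Gramian $(\rho^2/r)I\succ\beta I$. We may therefore fix $\epsilon_0$ so small that $R(X)^\top w$ is admissible, and $|\theta(X)|\le B$, for every stream and every path $X(t)\in\mathcal X$. Taking $R=R(X)$, $\psi=\theta(X)$ and $\xi(0)=0$, each constant $X$ and each stream give a nominal $B$-run.

### B. Steady States and Unresolved Directions

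Cut $f$ off smoothly outside a ball in $\xi$ that contains the 1-neighbourhood of all nominal $B$-runs. Let $F_j(\xi,v,y)$ be the state at time $(j+1)\tau$ reached from $\xi$ at time $j\tau$ under the constant input $(w,d)=(v,y)$. For bounded inputs, the first and second derivatives of $F_j$ are bounded uniformly in $j$. By Liouville's formula, $\det\partial_\xi F_j$ is bounded away from zero.

By Arzelà–Ascoli and a diagonal argument, there are multiples $j_i\to\infty$ of $r$ such that $F_{j_i+j}\to\bar F_j$ in $C^1$ on compact sets, for every $j\ge0$. The derivatives of the $\bar F_j$ are uniformly bounded and Lipschitz, and $\partial_\xi\bar F_j$ is invertible.

Let $Z_j$ be the set of $(X,\xi)\in\mathcal X\times\mathbb R^n$ such that, along a subsequence of $i$, the point $\xi$ is the limit of states at time $(j_i+j)\tau$ of the above runs with matrix $X$. The stream may depend on $i$. We call these pairs *steady states* and regard $j$ as part of the datum. Three facts follow from Definition 4 and the construction:

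- Every $X\in\mathcal X$ occurs in $Z_0$.
- On $Z_j$ we have $h(\xi)=\theta(X)$.
- If $p=(X,\xi)\in Z_j$ and $v\in V_j$, then the *successor* $p':=(X,\bar F_j(\xi,v,Xv))$ lies in $Z_{j+1}$.

The sets $Z_j$ need not be manifolds, so we use the $C^1$ analogue of the Zariski tangent space. Let $\mathcal K(p)$ be the common kernel of the differentials at $p$ of all $C^1$ functions that vanish on $Z_j$ near $p$. The *unresolved directions* at $p$ are
$$\mathcal T(p):=\{E\in\mathbb R^{(m+1)\times r}:(E,0)\in\mathcal K(p)\}.$$
These are the infinitesimal changes of $X$ that the state does not record. For any space $\mathcal T$ of matrices, write
$$\mathcal T[v_1,\dots,v_k]:=\{E\in\mathcal T:Ev_1=\dots=Ev_k=0\}.$$

**Lemma 1.** Let $p'$ be the successor of $p=(X,\xi)$ under $v$. Put $A:=\partial_\xi\bar F_j$ and $G:=\partial_y\bar F_j$, evaluated at $(\xi,v,Xv)$. Then:

a) if $(E,\zeta)\in\mathcal K(p)$, then $Dh(\xi)\zeta=D\theta(X)E$ and $(E,A\zeta+GEv)\in\mathcal K(p')$;

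b) every $E\in\mathcal T(p)$ has image in the $m$-dimensional space $\mathcal Y_X:=\{(u_1,\theta_2^\top u_1):u_1\in\mathbb R^m\}$;

c) the maximum of $\dim\mathcal K$ over all steady states is at least $r(m+1)$;

d) if $p$ attains this maximum, then so does $p'$, and $\mathcal T(p')[v]=\mathcal T(p)[v]$. ◇

*Proof.* a) The function $h(\xi)-\theta(X)$ vanishes on $Z_j$. Also, a function vanishing on $Z_{j+1}$ near $p'$ pulls back to one vanishing on $Z_j$ near $p$.

b) By a) we have $D\theta(X)E=0$. Now differentiate the first equation of (2) along $E$.

c) By the implicit function theorem, $Z_0$ is contained near $p$ in a $C^1$ manifold of dimension $\dim\mathcal K(p)$. Countably many such manifolds cover $Z_0$. If all had dimension less than $r(m+1)$, the projection of $Z_0$ on $\mathcal X$ would have measure zero. But this projection is all of $\mathcal X$.

d) The map $(E,\zeta)\mapsto(E,A\zeta+GEv)$ is injective, so by maximality it is a bijection from $\mathcal K(p)$ to $\mathcal K(p')$. When $Ev=0$, the image of $(E,\zeta)$ is $(E,0)$ if and only if $\zeta=0$. □

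### C. A Rigidity Property of Matrix Spaces

Let $\mathcal T$ be a space of linear maps from $\mathbb R^r$ to an $m$-dimensional space. For $0\le k\le r$ let $a_k:=\min\dim\mathcal T[v_1,\dots,v_k]$. The minimum is attained off a proper algebraic set, hence on an open set of full measure. Set $s_k:=a_{k-1}-a_k$. For almost every tuple, $s_k$ is the dimension of $\mathcal T[v_1,\dots,v_{k-1}]v$. Since
$$\mathcal T[v_1,\dots,v_k]v\subseteq\mathcal T[v_1,\dots,v_{k-1}]v,\tag{3}$$
we have
$$m\ge s_1\ge\dots\ge s_r\ge0,\qquad s_1+\dots+s_r=\dim\mathcal T.\tag{4}$$
The $s_k$ are the Cartan characters of $\mathcal T$ [12]. We say $\mathcal T$ has a *plateau at* $k$ if $s_k=s_{k+1}>0$. The next lemma is in the spirit of the crystallization principle for generic initial ideals [13].

**Lemma 2.** Suppose $\mathcal T$ has a plateau at $k$. Then there is a subspace $\mathcal U$, of dimension $s_{k+1}$, such that $\mathcal T[v_1,\dots,v_k]v=\mathcal U$ for almost every tuple. Moreover, for almost every $v$:

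a) every $u\in\mathcal U$ equals $Ev$ for some $E\in\mathcal T$ with $\operatorname{Im}E\subseteq\mathcal U$;

b) if $\mathcal T'$ has a plateau at $k$, has the same $a_1,\dots,a_r$ as $\mathcal T$, and satisfies $\mathcal T'[v]=\mathcal T[v]$, then its subspace $\mathcal U'$ equals $\mathcal U$. ◇

*Proof.* Equality holds in (3) almost everywhere. Up to a null set, the left side is therefore independent of $v_k$, and by symmetry it is independent of every $v_i$. Call it $\mathcal U(v)$. The left side of (3) is unchanged when $v$ is replaced by $v+v_k$. Hence $\mathcal U(v+v_k)=\mathcal U(v)$ for almost every $(v,v_k)$, so $\mathcal U(v)$ is almost everywhere a constant $\mathcal U$.

By Fubini's theorem and linearity in $v$, for almost every $(v_1,\dots,v_k)$ we have
$$\operatorname{Im}E\subseteq\mathcal U\quad\text{for all }E\in\mathcal T[v_1,\dots,v_k].\tag{5}$$
This gives a). The subspace $\mathcal T[v_1,\dots,v_k]$ varies continuously where its dimension is $a_k$, so (5) holds at every such tuple.

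For almost every $v$ we can choose $v_2,\dots,v_k,v'$ such that $\mathcal T[v,v_2,\dots,v_k]$ has dimension $a_k$ and sends $v'$ onto $\mathcal U$. In case b), this space equals $\mathcal T'[v,v_2,\dots,v_k]$. Applying (5) to $\mathcal T'$ gives $\mathcal U\subseteq\mathcal U'$, and the dimensions agree. □

### D. Blindness and Its Consequences

**Definition 5.** The law is *blind* if there are steady states $p_l=(X,\xi_l)$, $l\ge0$, with $p_{l+1}$ the successor of $p_l$ under some $v_l$, and a non-zero $u\in\mathcal Y_X$, with the following property. For all scalars $c_l$, the solution of
$$\zeta_{l+1}=A_l\zeta_l+c_lG_lu,\qquad\zeta_0=0,\tag{6}$$
satisfies $Dh(\xi_l)\zeta_l=0$ for all $l$. Here $A_l,G_l$ are the matrices of Lemma 1. ▷

**Proposition 2 (Internal Model).** Either the law is blind, or some steady state $p$ satisfies
$$\dim\mathcal K(p)\ge r(m+1),\qquad\dim\mathcal T(p)\le m(m+1)/2.$$
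In the second case $n\ge(m+1)(r-m/2)$. ◇

*Proof.* Among the steady states that maximize $\dim\mathcal K$, choose one whose space $\mathcal T$ minimizes $a_1+\dots+a_r$. Call a steady state *extremal* if it maximizes $\dim\mathcal K$ and has these same $a_1,\dots,a_r$. All extremal states share $s_2,\dots,s_r$.

Let $p$ be extremal. Almost every $v$ can be completed to a tuple attaining each $a_k$, $k\ge1$. For such $v$, Lemma 1 d) shows that none of these numbers increases from $p$ to its successor. By minimality, the successor is extremal.

Suppose some extremal $p$ has no plateau. Its positive characters are then distinct, and (4) gives $\dim\mathcal T(p)\le m(m+1)/2$. Projecting $\mathcal K(p)$ on its second component gives $n\ge\dim\mathcal K(p)-\dim\mathcal T(p)$. This is the second case.

Otherwise there is one index $k$ at which all extremal states have a plateau. Indeed, a plateau at $k\ge2$ is shared by all of them, and if there is none then all have a plateau at $k=1$. Start from an extremal $p_0$ and choose each $v_l$ outside the exceptional null sets. Then every $p_l$ is extremal, all have the same $\mathcal U\ne\{0\}$ by Lemma 2 b), and Lemma 2 a) holds at every step. Fix a non-zero $u\in\mathcal U\subseteq\mathcal Y_X$.

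Given a solution of (6), we construct $E_l$ with
$$(E_l,\zeta_l)\in\mathcal K(p_l),\qquad\operatorname{Im}E_l\subseteq\mathcal U,\qquad D\theta(X)E_l=0.$$
Take $E_0=0$. Given $E_l$, Lemma 2 a) provides $E'\in\mathcal T(p_l)$ with image in $\mathcal U$ and $E'v_l=c_lu-E_lv_l$. Put $E_{l+1}:=E_l+E'$. Then $(E_{l+1},\zeta_l)\in\mathcal K(p_l)$ and $E_{l+1}v_l=c_lu$. Lemma 1 a) gives $(E_{l+1},\zeta_{l+1})\in\mathcal K(p_{l+1})$ and $D\theta(X)E'=0$, which completes the induction. Finally, $Dh(\xi_l)\zeta_l=D\theta(X)E_l=0$. □

In words, each perturbed measurement is explained by moving $X$ in a direction that the state has not recorded and that leaves the optimizer unchanged.

**Theorem 1.** Suppose a law of order $n<(m+1)(r-m/2)$ solves ALB for regressors of degree $r=q-m$. Then it is not exponentially stable. Moreover, for each $B>0$ there is $c>0$ such that
$$\gamma_B(\delta)\ge c\,\delta\log(1/\delta)$$
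for all sufficiently small $\delta>0$, even if $\nu_\xi=0$. ◇

*Proof.* By Proposition 2 the law is blind. Let $p_0\in Z_j$, $v_l$ and $u=(u_1,\theta_2^\top u_1)$ be as in Definition 5, so that $u_1\ne0$. Put $g:=\nabla_1J(\theta(X))$. If $g=0$, then (2) gives $\theta(X)=0$ and $\eta=0$, which is excluded. Put $E:=ug^\top$. Then
$$D\theta(X)E\ne0,\tag{7}$$
since otherwise differentiating the second equation of (2) gives $u_1|g|^2=0$.

Take nominal runs whose states at times $t_i=(j_i+j)\tau\to\infty$ converge to $\xi_0$. Continue their streams by $v_0,v_1,\dots$.

*Gain.* Given $\epsilon>0$ and $N\ge1$, with $\epsilon N$ small, replace $X$ after time $t_i$ by
$$X(t)=X+\epsilon\min\{(t-t_i)/\tau,\,N\}E.$$
Add measurement noise so that the law receives the constant input $(v_l,(X+\epsilon lE)v_l)$ during step $l<N$. This is a $B$-run of size $C\epsilon$, with $C$ independent of $i$ and $N$.

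Let $H(\epsilon)$ be the output after $N$ steps of the limit maps, starting from $\xi_0$, under these inputs. Then $H(0)=\theta(X)$, and blindness with $c_l=l\,g^\top v_l$ gives $H'(0)=0$. By the chain rule there is $C'$, independent of $N$, such that $H'$ is $e^{C'N}$-Lipschitz and the perturbed runs stay within $\epsilon e^{C'N}$ of the nominal ones during these steps.

Choose $N=\lfloor\log(1/\epsilon)/(2C')\rfloor$. The cutoff of $f$ is then inactive, and $|H(\epsilon)-\theta(X)|\le\epsilon^{3/2}$. Letting $i\to\infty$ gives
$$\gamma_B(C\epsilon)\ge|\theta(X+\epsilon NE)-\theta(X)|-\epsilon^{3/2}.$$
By (7), this is at least a constant times $\epsilon\log(1/\epsilon)$ for small $\epsilon$.

*Stability.* Suppose the law is exponentially stable, and fix $N$. Run the same streams with the constant matrix $X+sE$ from time zero, for small $|s|$. The derivative $\partial_s\xi$ solves the linearized equation with bounded forcing, so it is bounded uniformly in time and in $i$. The same then holds for $\partial_s^2\xi$. Thus the functions
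$$\Delta_i(s):=\hat\psi(t_i+N\tau)-\theta(X+sE)$$
have uniformly bounded second derivatives. They tend to zero uniformly because $\gamma_B(0)=0$. Hence $\Delta_i'(0)\to0$.

At $s=0$, split $\partial_s\xi(t_i+N\tau)$ into the free response from time $t_i$ and the forced response of the last $N$ steps. The first is $O(e^{-cN\tau})$. The second converges to the solution $\zeta_N$ of (6) with $c_l=g^\top v_l$, which $Dh(\xi_N)$ annihilates. Therefore $|D\theta(X)E|=O(e^{-cN\tau})$ for every $N$, contradicting (7). □

The test regressors are piecewise constant with a fixed dwell time, and the nominal ones satisfy Assumption 1 of [1]. The obstruction therefore owes nothing to the pathological regressors studied there.

## IV. Load Balancing without a Subspace Estimator

By (1), a feasible $\hat\psi$ is optimal exactly when $\nabla J(\hat\psi)\in\mathcal W$. This can be tested without knowing $\mathcal W$. The flow $\dot x=-w_\circ w_\circ^\top x$ fixes $\mathcal W^\perp$ pointwise. On $\mathcal W$, the classical PE estimate [15, Section 2.5] gives
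$$|x(t)|\le Me^{-2\lambda(t-s)}|x(s)|,\qquad t\ge s,\tag{8}$$
with $M\ge1$ and $\lambda\in(0,1]$ depending only on $\beta$ and $T$. Adding a term $\lambda x$ therefore amplifies only the non-PE component.

To detect a mismatch of size $2^{-l}$, we attenuate the old content of a filter, inject $\nabla J(\hat\psi)$, and double the result $l$ times. Since $\delta$ is unknown, every level $l$ must be tested often. Long tests must therefore be interrupted by short ones.

### A. The Schedule

We use words in three letters: $\downarrow$ (halve), $\bullet$ (inject) and $\uparrow$ (double). The dyadic pattern is reminiscent of universal restart schedules [14]. Let $\pi(i):=\lfloor i-3-2\log_2(i+1)\rfloor$. Starting from $\mathsf D_0={\downarrow}$ and $\mathsf U_0={\uparrow}$, define
$$\mathsf V_i=\mathsf D_i\bullet\mathsf U_i,\qquad\mathsf D_{i+1}=\mathsf D_i\mathsf V_{\pi(i)}\mathsf D_i,\qquad\mathsf U_{i+1}=\mathsf U_i\mathsf V_{\pi(i)}\mathsf U_i,$$
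where $\mathsf V_i$ is empty for $i<0$. The *schedule* is the infinite word that has every $\mathsf D_i$ as a prefix.

A copy of $\mathsf V_i$ created by the recursion is a *valley of depth* $2^i$. Its *own* letters are $2^i$ letters $\downarrow$, the central $\bullet$ (its *bottom*), and $2^i$ letters $\uparrow$. Its other letters belong to valleys inserted between these. *Height* in a valley is zero at its bottom, falls by one at each $\downarrow$, and rises by one at each $\uparrow$.

For $j\ge1$, let $P(j):=2^i$, where $i$ is least with $2^{\pi(i)}\ge j$. Then $P$ is non-decreasing, $P(j)\ge8j$, and $P(j)$ lies between two absolute multiples of $j\log^2(j+1)$.

**Lemma 3.** The schedule has the following properties.

a) A valley inserted at height $l$ stays between heights $7l/8$ and $l$. In any valley, the sum of $2^{-\text{height}}$ over all letters $\bullet$ is at most $2$.

b) In a valley of depth at least $l$, the stretch from its own $\downarrow$ leaving height $l$ to its own $\uparrow$ reaching height $l$ has at most $9l$ letters.

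c) Any $13P(j)$ consecutive letters contain a whole valley of depth at least $j$.

d) For $l\le j$, the $l$-th own letters $\uparrow$ of distinct valleys of depth at least $j$ are at least $P(j)$ positions apart. ◇

*Proof.* a) A valley inserted at height $l$ is $\mathsf V_{\pi(i)}$ with $2^i$ dividing $l$. Its depth is at most $l/8$, and in particular $l\ge8$. Both claims follow by induction on depth, since $1+4\sum_{l\ge8}2^{-7l/8}\le2$.

b) Let $\ell_i$ be the common length of $\mathsf D_i$ and $\mathsf U_i$. We claim $\ell_i\le2^{i+1}$, so that $\mathsf V_i$ has length at most $5\cdot2^i$. Inductively,
$$\frac{\ell_{i+1}}{2^{i+1}}\le\frac{\ell_i}{2^i}+\frac5{16(i+1)^2},$$
and these increments sum to less than one. The stretch in question lies in a central subword $\mathsf D_i\bullet\mathsf U_i$ with $2^i<2l$, whose length is at most $8l+1$.

c), d) For any $i$, induction on the recursion shows that the schedule alternates between *blocks* and *separators*. A block is $\mathsf D_i$ or $\mathsf U_i$. A separator is empty, a single $\bullet$, or one valley of depth less than $2^i$.

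Now let $P(j)=2^i$. In the decomposition of index $i+1$, blocks have length at most $4P(j)$ and contain $\mathsf V_{\pi(i)}$, while separators have length at most $5P(j)$. This proves c).

In the decomposition of index $i$, blocks have length at least $P(j)$. By minimality of $i$, they contain no bottom of a valley of depth at least $j$, and each separator contains at most one. These bottoms are thus at least $P(j)$ apart. The offset from a bottom to the $l$-th own $\uparrow$ depends only on $l$, which proves d). □

### B. The Adaptive Law

Set
$$S:=\frac{\log2}{\lambda},\qquad\sigma:=\frac1{6M\kappa},\qquad K:=600\kappa,\qquad j_0:=\lceil\log_2(10^6\kappa^2)\rceil.$$
Give each letter of the schedule a time slot of length $S$. A *test of level* $l$ is the slot of the $l$-th own $\uparrow$ of a valley of depth at least $l+j_0$. Define three bounded signals, none of which depends on the data:

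- $a(t)$ equals $-\lambda$, $0$, $\lambda$ on $\downarrow$, $\bullet$, $\uparrow$ respectively;
- $b(t)$ equals $1/S$ on $\bullet$ and zero elsewhere;
- $k(t)$ equals $2^{-l}/S$ on tests of level $l$ and zero elsewhere.

Let $\varphi:\mathbb R^q\to[0,1]$ be smooth and radial, with $\varphi(z)=0$ for $|z|\le1$ and $\varphi(z)=1$ for $|z|\ge2$. Write $\langle x\rangle:=\sqrt{1+|x|^2}$. The law is
$$\begin{aligned}\dot{\hat\psi}&=-we-\mu k(t)\langle\hat\psi\rangle\varphi(z)z,\\ \dot z&=-ww^\top z+\big(a(t)-2\varphi(z/K)\big)z+\sigma b(t)\,\nabla J(\hat\psi)/\langle\hat\psi\rangle.\end{aligned}\tag{9}$$
It has order $2q$ and satisfies Definition 2. The constant $\mu>0$ is chosen below and depends only on $\beta,T,\kappa$. No bound on $\psi$ or on the noise enters the design.

Consider a $B$-run of size $\delta\le1$. Since $|\nabla J(x)|\le\kappa\langle x\rangle$, the last term in (9) has norm at most $\lambda/(4M)$. Thus $\frac{d}{dt}|z|\le-|z|/2$ whenever $|z|\ge2K$. So $z$ is bounded and eventually $|z|\le2K$. The equation for $\hat\psi$ then has linear growth, and the run exists for all time.

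Replace $z$ by $R^\top z$, and define
$$y:=\frac{R^\top(\hat\psi-\theta)}{\langle\theta\rangle},\qquad\alpha:=\frac{\langle\hat\psi\rangle}{\langle\theta\rangle},\qquad\chi:=2\varphi(z/K).$$
Note that $|\alpha-1|\le|y|$. Subscripts "pe" and $\perp$ denote components in $\mathcal W$ and $\mathcal W^\perp$.

Once $|z|\le2K$, rotation and noise add only $O(\delta)$ to $\dot z$. By (8), the homogeneous equation for $z_{\rm pe}$ has transition matrix bounded by $Me^{-\lambda(t-s)}$. Hence, for small $\delta$, there is a time $t_z$, depending only on $B$ and the design constants, after which
$$|z|\le2K,\qquad|z_{\rm pe}|\le1/2.\tag{10}$$
The target is $O(\delta)$-Lipschitz, so for $t\ge t_z$ we have
$$\dot y=-w_\circ w_\circ^\top y-\mu k\alpha\varphi(z)z+O\big(\delta(1+|y|)\big),\tag{11}$$
$$\dot z_\perp=(a-\chi)z_\perp+\sigma bg+O(\delta).\tag{12}$$
Here, by (1),
$$g:=\frac{(R^\top\nabla J(\hat\psi))_\perp}{\langle\hat\psi\rangle}=\frac{(Hy)_\perp}{\alpha},\qquad|g|\le\kappa,\tag{13}$$
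where $H(t)$ is a rotated average of Hessians, so that $I\preceq H\preceq\kappa I$. The implied constants in (11) and (12) may depend on the bound on $\psi$, but not on the initial state.

### C. Convergence and Robustness

**Lemma 4.** There are $\mu,C_0>0$, depending only on $\beta,T,\kappa$, and $c_B>0$, depending also on $J$ and the bound on $\psi$, with the following property. Given $Q>0$, let $\varepsilon:=Q/(1+Q)$, let $j$ be the least integer with $\sigma2^j\varepsilon\ge48$, and let $L:=14SP(j+j_0)$. Suppose
$$\delta L\le c_B2^{-j}\tag{14}$$
and $|y|\le Q$ on $[t_0,t_1]$, where $t_0\ge t_z$. Then $|y|\le Q/2$ on $[t_0+C_0L,t_1]$. ◇

*Proof.* We choose $\mu$ first and then $c_B$. Put $\Delta:=\mu2^{-j}(1+Q)$. Since $48\le\sigma2^j\varepsilon<96$,
$$\mu\sigma Q/96<\Delta\le\mu\sigma Q/48.\tag{15}$$
On $[t_0,t_1]$ we have $|g|\le3\kappa\varepsilon$. For $Q\le1/2$ this follows from (13) and $\alpha\ge1/2$. For $Q\ge1/2$ it follows from $|g|\le\kappa$.

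*Step 1: what a test measures.* Consider a test of level $l\le j+j_0$ that meets $[t_0+L,t_1]$. Let $s$ be the time at which the own $\downarrow$ of its valley leaves height $l+j_0$. By Lemma 3 b), the test ends within $9S(l+j_0)\le L$ of $s$, so $s\ge t_0$.

Let $t\le t_1$ lie between the start of the bottom slot and the end of the test. Interpolating height linearly within slots, the transition factor of (12) from $t'$ to $t$ is
$$2^{\operatorname{height}(t)-\operatorname{height}(t')}\exp\Big(-\int_{t'}^t\chi\Big).$$
By Lemma 3 a), heights are non-negative and $\operatorname{height}(t)\le l$. Therefore
$$z_\perp(t)=\int_s^t\omega(t')g(t')\,dt'+\varrho,\qquad\omega\ge0,\qquad\int_s^t\omega\le2\sigma2^l,\tag{16}$$
where, for small $c_B$,
$$|\varrho|\le2K2^{-j_0}+O(\delta L2^l)\le\frac1{100\kappa}.$$
In particular $|z_\perp(t)|\le576\kappa2^{l-j}+0.01$.

Two consequences follow from (10). If $l\le j-j_0$, then $|z|\le1$, and the test has no effect on $y$. If $l=j$, then $|z|\le K$, so $\chi=0$ from the bottom slot through the test. Counting only the bottom slot, we then have throughout a test of level $j$
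$$\int_s^t\omega\ge\sigma2^{j-1}.\tag{17}$$

*Step 2: the estimate moves slowly.* Consider a subinterval of $[t_0+L,t_1]$ of length at most $L$. By Lemma 3 d), it meets at most $2+14P(j+j_0)/P(l+j_0)$ tests of level $l$. This number is at most $16$ for $l\ge j$. It is bounded by an absolute constant for all $l>j-j_0$, because then $2(l+j_0)\ge j+j_0$.

Each test contributes at most $2K2^{j-l}\Delta$ to the integral of the middle term of (11). The levels above $j+j_0$ together contribute at most $32K2^{-j_0}\Delta\le\Delta/(48\kappa)$. For small $c_B$, the last term of (11) has norm at most $\Delta/(48\kappa L)$.

It follows that $y_\perp$ varies by at most $C_1\Delta$ on the subinterval. The forcing in (11) is also pointwise at most $(2K2^{j_0}+1)\Delta/S$, so (8) gives
$$|y_{\rm pe}(t)|\le Me^{-2\lambda(t-t_0-L)}Q+C_2\Delta.$$
The constants $C_1,C_2$ depend only on $\beta,T,\kappa$. Using (15), fix $\mu$ so small that
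$$\max\{C_1,2C_2\}\Delta\le\frac Q{32\kappa},\qquad C_1^2\Delta\le\frac Q{96\kappa}.$$
Then $|y_{\rm pe}|\le Q/(32\kappa)$ on $[t_2,t_1]$, where $t_2-t_0$ is a fixed multiple of $L$.

*Step 3: descent.* Suppose $[t-L,t+L]\subseteq[t_2,t_1]$ and $|y_\perp(t)|\ge Q/4$. Let $u:=y_\perp(t)/|y_\perp(t)|$. On this interval $|y-y_\perp(t)|\le Q/(16\kappa)$, so $u^\top Hy\ge Q/8$. Together with (13), $\alpha\le1+Q$ and $|g|\le3\kappa\varepsilon$, this gives
$$u^\top g\ge\frac Q{8\alpha}\ge\frac\varepsilon8\ge\frac{|g|}{24\kappa},\qquad\alpha\ge\frac{1+Q}{24\kappa}.$$

Consider a time in $[t,t+L]$ that lies in a test of level at most $j+j_0$ and has $\varphi(z)\ne0$. Then $|z_\perp|\ge1/2$, and (16) yields
$$u^\top z\ge\frac{0.49}{24\kappa}-\frac1{100\kappa}>0.$$
So these tests never increase $u^\top y$.

By Lemma 3 c), the interval $[t,t+L]$ contains a whole test of level $j$. Throughout it, (17) gives $u^\top z\ge\sigma2^{j-1}\varepsilon/8-0.01\ge2$. Hence $\varphi(z)=1$, and this test decreases $u^\top y$ by at least $\Delta/(12\kappa)$. After accounting for the high levels and the perturbation, the net decrease is at least $\Delta/(24\kappa)$. Therefore
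$$|y_\perp(t+L)|^2\le|y_\perp(t)|^2-\frac{Q\Delta}{48\kappa}+C_1^2\Delta^2\le|y_\perp(t)|^2-\frac{Q\Delta}{96\kappa}.$$

By (15), the decrement is at least a fixed multiple of $Q^2$. Sampled every $L$ time units, $|y_\perp|$ thus falls below $Q/4$ after a bounded number of samples. Later samples are at most $Q/4+Q/32$, and values between samples are at most $Q/4+Q/16$. Adding $|y_{\rm pe}|\le Q/32$ completes the proof. □

**Theorem 2.** With $\mu$ as in Lemma 4, the law (9) solves ALB. For each $B$ there is $C$ such that
$$\gamma_B(\delta)\le C\,\delta\log(1/\delta)\big(\log\log(1/\delta)\big)^2$$
for all sufficiently small $\delta>0$. Moreover, suppose $w$ is the sum of an admissible regressor with PE subspace $\mathcal W$ and a bounded vanishing signal, and $d=w^\top\psi$ with $\psi$ constant. Then $\hat\psi\to\theta(\mathcal W,\psi)$ and $e\to0$ from every initial state. ◇

*Proof.* For $Q\ge1$ the numbers $j$ and $L$ in Lemma 4 are bounded, say $L\le L_1$. So (14) holds for all $Q\ge1$ once $\delta$ is small. By linear growth there is $Q_0\ge1$, uniform over $B$-runs, with $|y|<Q_0$ on $[0,t_z+C_0L_1]$. At a first time with $|y|=Q_0$, Lemma 4 would give $|y|\le Q_0/2$. Hence $|y|<Q_0$ for all time.

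Apply Lemma 4 successively to $Q_0,Q_0/2,\dots$. The waiting times are uniform over $B$-runs. If $\delta=0$, then (14) never fails, so $\gamma_B(0)=0$.

If $\delta>0$, we reach an eventual bound $Q<1$ for which (14) fails. Since $2^{-j}$ is comparable to $Q$, this gives $Q=O(\delta L)$. Either $Q\le\delta$, or $j=O(\log(1/\delta))$ and $L=O(\log(1/\delta)(\log\log(1/\delta))^2)$. The gain bound follows in both cases.

The threshold on $\delta$ and the constant $C$ do not depend on the initial state or the initial time. Under the hypotheses of the last claim, the solution is a run of arbitrarily small size from a sufficiently late time on. Thus $\hat\psi\to\theta(\mathcal W,\psi)$, and then $e\to0$. □

The last claim covers every regressor that satisfies Assumption 1 of [1] and whose component $\Pi_{\mathcal W}w$ is admissible. We can now state the full picture.

**Theorem 3.** Consider laws of order $n$, as in Definition 2, that solve ALB.

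a) If $n<q(q+3)/6$, none is exponentially stable, and each has $\gamma_B(\delta)\ge c\,\delta\log(1/\delta)$ for some $c>0$ and all small $\delta$.

b) If $n\ge2q$, one has $\gamma_B(\delta)=O\big(\delta\log(1/\delta)(\log\log(1/\delta))^2\big)$.

c) If $n\ge q(q+3)/2$, one is exponentially stable and has $\gamma_B(\delta)=O(\delta)$.

In particular, for $q\ge10$ the best gain is $\delta\log^{1+o(1)}(1/\delta)$ throughout the range $2q\le n<q(q+3)/6$. ◇

*Proof.* For $m=\lfloor q/3\rfloor$ and $r=q-m$ we have
$$(m+1)\Big(r-\frac m2\Big)=\frac{(2q+3)^2}{24}-\frac32\Big(m+\frac12-\frac q3\Big)^2\ge\frac{q(q+3)}6.$$
So a) follows from Theorem 1. Parts b) and c) follow from Theorem 2 and Proposition 1, after adding unused stable states. □

## V. Conclusion

For smooth laws that balance loads uniformly over admissible regressors, exponential stability and a linear gain each require an internal model of the PE subspace. The least order is quadratic in $q$ and is determined here within a factor of three. Global convergence and robustness need no such model: one auxiliary vector suffices, at the price of essentially one logarithm in the gain.

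The lower bound does not cover nonsmooth, hybrid or discrete-time laws, nor laws that keep $\hat\psi$ bounded without selecting the optimizer. The law (9) uses a prescribed aperiodic schedule, and its constants are large. Whether a time-invariant law of order $O(q)$ attains the same gain remains open.
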